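# Lower Bounds and a Sample-Dependent Multiplier for a Nonlinear Lagrange Algorithm on Convex Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

The finite-sample error of the nonlinear Lagrange algorithm of He, Nie, and Wang is studied for the maximum of $m\ge2$ expectations of bounded convex Lipschitz functions on a convex subset of the unit ball of $\mathbb R^n$. For large $n$ and $N\ge n$ samples, smooth examples satisfying all of their assumptions show that the unique sample average solution can have error of order $\sqrt{n/N}$. No controlling parameter, initial multiplier, and iteration number fixed before sampling lowers this worst-case order by more than a factor $\ln N$. That factor is attained when $m$ is fixed and $(\ln N)^2\le n\le N^{1-\alpha}$ for a fixed $\alpha>0$. In contrast, with a suitable multiplier computed from the sample and never updated, one subproblem reaches accuracy $\varepsilon$ from $\widetilde O(\min\{m,n\}\,n/\varepsilon+1/\varepsilon^2)$ samples. Finally, when $Q=\min\{m,n,1/\varepsilon\}$ is large, order $Qn/\varepsilon$ samples are shown to be necessary for every rule that guarantees error $O(\varepsilon)$ by prescribing the $m$ sample values up to tolerance $\varepsilon$.

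## 1. Introduction

We study the convex stochastic minimax problem

$$v^*=\min_{x\in X}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)],\tag{1}$$

where $I=\{1,\dots,m\}$, $X$ is a compact convex subset of the Euclidean unit ball $B^n$, and the $f_i(\cdot,\omega)$ are convex, Lipschitz, and bounded on $X$. The error of a point is $\operatorname{err}(x)=F(x)-v^*$. Given an i.i.d. sample $\omega^1,\dots,\omega^N$, the sample average approximation (SAA) replaces $g_i$ by $\widehat g_i=N^{-1}\sum_jf_i(\cdot,\omega^j)$. Its objective and optimal value are denoted by $\widehat F$ and $\widehat v$.

Building on [2, 3], He, Nie, and Wang [1] proposed to minimize the nonlinear Lagrange function

$$\widehat G(x,u,t)=t\ln\Big(\sum_{i\in I}u_ie^{\widehat g_i(x)/t}\Big)\tag{2}$$

repeatedly, updating the multiplier $u$ after each minimization. They proved local almost sure convergence as the sample size and then the iteration number tend to infinity. We ask what sample size a quantitative version of their theorem must require, and whether $t$ and $u$ can reduce it.

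For $m=1$ much is known. Uniform convergence of the sample averages to accuracy $\varepsilon$ takes order $n/\varepsilon^2$ samples [4, 5]. Feldman [5] showed that $\Omega(n/\varepsilon+1/\varepsilon^2)$ samples are needed for all SAA solutions to be accurate. Carmon, Livni, and Yehudayoff [6] proved that $\widetilde O(n/\varepsilon+1/\varepsilon^2)$ suffice, where the tilde hides logarithmic factors. Burla and Livni [7] constructed a nonsmooth problem with $n=6N$ whose unique SAA solution has constant error.

For several expectations, the bounds in [8, 9] for expectation constraints rest on uniform convergence, possibly localized, and have worst-case order at least $n/\varepsilon^2$. Data-dependent constraint margins were studied asymptotically in [10]. Stochastic approximation avoids the dependence on $n$ [11], so the lower bounds here, like those in [5, 7], concern methods based on sample averages and not all methods.

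We prove three results.

1. The bound of [6] fails for the maximum of two expectations, even on smooth problems satisfying the assumptions of [1]. For large $n\le N$ and any parameters and iteration number fixed before sampling, the algorithm has worst-case error $\Omega(\sqrt{n/N}/\ln N)$ (Theorem 7). For fixed $m$ and $(\ln N)^2\le n\le N^{1-\alpha}$, its first subproblem attains this order (Theorem 12).
2. Function (2) with a suitable sample-dependent multiplier needs only $\widetilde O(\min\{m,n\}\,n/\varepsilon+1/\varepsilon^2)$ samples (Theorem 11). For fixed $m$ this restores the rate of [6], without a regularizer in $x$ or a lower bound on the multipliers.
3. When $Q=\min\{m,n,1/\varepsilon\}$ is large, the order $Qn/\varepsilon$ cannot be improved by any rule that specifies only the sample values up to tolerance $\varepsilon$ (Theorem 14).

For $m=2$, one bad point among many tied SAA solutions can be obtained from the uniform convergence example in [5] by adding a constant function. This says nothing about the point that an algorithm selects. Our first example forces the selection. The use of a binary code comes from [5], and a random linear term also steers the minimizer in [7]. Our upper bounds use the idea of [6] that the nonnegative remainder of a linearization concentrates quickly.

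Section 2 contains the assumptions and auxiliary results. Section 3 proves the lower bound for the algorithm of [1]. Section 4 presents the modified algorithm with its upper and lower bounds, and Section 5 concludes.

## 2. Preliminaries

This section lists the assumptions and the tools used later, and then recalls the algorithm of [1]. Let $\Gamma_m$ be the probability simplex in $\mathbb R^m$. Throughout, $m\ge2$, the sample is i.i.d., and the following assumption holds.

(B) $X\subset B^n$ is nonempty, compact, and convex. Each $f_i$ is measurable in $\omega$. Each $f_i(\cdot,\omega)$ is convex and 1-Lipschitz on $\mathbb R^n$, with $|f_i(x,\omega)|\le1$ on $X$.

The assumptions of [1] on a pair $(x^*,u^*)$ are as follows. An index $i$ is called active if $g_i(x^*)=F(x^*)$.

(A1) The $g_i$ are twice continuously differentiable.

(A2) The $f_i$ have an integrable bound near $x^*$.

(A3) The sample is i.i.d.

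(A4) $u^*\in\Gamma_m$ vanishes at inactive indices, and $\sum_iu_i^*\nabla g_i(x^*)=0$.

(A5) $u_i^*>0$ at active indices.

(A6) The vectors $(1,\nabla g_i(x^*))$, for active $i$, are linearly independent.

(A7) $\sum_iu_i^*\nabla^2g_i(x^*)$ is positive definite on the orthogonal complement of the active gradients.

*Definition 1.* Problem (1) is *regular* if $X=B^n$, each $f_i(\cdot,\omega)$ is $C^\infty$ with 1-Lipschitz gradient, and $F$ has a unique minimizer on $\mathbb R^n$, which is interior to $B^n$ and satisfies (A1)–(A7) with some $u^*$.

For $\beta\in(0,1)$, set

$$L=\ln\frac{4m}{\beta},\qquad \eta=3\sqrt{\frac LN},\qquad \lambda=\frac{n\ln(3N)+L}{N}.\tag{3}$$

The next lemma collects standard results. Part (i) follows from the interchange of subdifferential and expectation [4, Chapter 7]. Part (iii) is in [12]. The others follow from the bounded differences inequality, Dudley's entropy bound, and the Efron–Stein inequality [13].

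**Lemma 2.** *The following statements hold.*

(i) *Let $f$ be a fixed convex combination of the $f_i$, and let $x_0$ minimize $\mathbb Ef(\cdot,\omega)$ on a compact convex set $S$. There is a measurable $\nu(\omega)\in\partial f(x_0,\omega)$ with $\langle\mathbb E\nu,x-x_0\rangle\ge0$ for all $x\in S$.*

(ii) *The mean of $N$ i.i.d. vectors of Euclidean norm at most one is farther than $N^{-1/2}+s$ from its expectation with probability at most $e^{-Ns^2/2}$, for $s>0$.*

(iii) *The mean of $N$ independent copies of $Z\ge0$ is below $\mathbb EZ-s$ with probability at most $\exp(-Ns^2/(2\mathbb EZ^2))$, for $s>0$.*

(iv) *For an absolute constant $C_0$, with probability at least $1-\beta$,*
$$\max_i\sup_X|\widehat g_i-g_i|\le U:=C_0\sqrt{(n+L)/N}.$$

(v) *If $Z$ is a bounded function of the sample and $Z^{(j)}$ is obtained by resampling $\omega^j$, then $\operatorname{Var}Z\le\frac12\sum_j\mathbb E(Z-Z^{(j)})^2$.*

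Let $e_1,\dots,e_d$ be the coordinate vectors of $\mathbb R^d$, and put $\kappa=1/32$.

**Lemma 3.** *There is a set $W\subset\{-1,1\}^d$ with at least two elements such that $\langle w,w'\rangle\le(1-\kappa)d$ for distinct $w,w'\in W$, and the following holds. Let $s$ be the mean of $N$ independent vectors, each zero with probability $1-p$ and otherwise uniform on $\{\pm e_1,\dots,\pm e_d\}$. If $pN\ge d$, then*

$$\mathbb E\max_{w\in W}\langle w,s\rangle\ge\frac14\sqrt{\frac{pd}N}.\tag{4}$$

*Proof.* Take a maximal set $W$ with pairwise Hamming distances at least $d/64$. The first assertions are immediate. By maximality, some $w\in W$ differs from a sign vector of $s$ in fewer than $d/64$ coordinates. Hence

$$\max_{w\in W}\langle w,s\rangle\ge\|s\|_1-\tfrac14\sqrt d\,\|s\|.$$

Put $\mu=pN/d\ge1$. Then $\mathbb E(Ns_j)^2=\mu$ and $\mathbb E(Ns_j)^4\le\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|Ns_j|\ge\sqrt\mu/2$. Thus $\mathbb E\|s\|_1\ge\frac12\sqrt{pd/N}$, while $\mathbb E\|s\|\le\sqrt{p/N}$. This proves (4). □

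The following is Algorithm 5 of [1] without its stopping test.

*Algorithm 4.*

*Step 1.* Fix $t>0$ and $u^{(0)}\in\Gamma_m$ with positive entries. Set $k=0$.

*Step 2.* Let $x^{(k)}$ minimize $\widehat G(\cdot,u^{(k)},t)$.

*Step 3.* Define $u^{(k+1)}\in\Gamma_m$ by $u_i^{(k+1)}\propto u_i^{(k)}\exp(\widehat g_i(x^{(k)})/t)$. Increase $k$ by one and go to Step 2.

In [1], Step 2 is stated over $\mathbb R^n$ and analyzed over a ball. Our lower bound covers minimization over either $\mathbb R^n$ or $X=B^n$. In the upper bounds, Step 2 is performed over $X$.

## 3. The Lower Bound for the Nonlinear Lagrange Algorithm

We construct two examples. The first defeats small values of $t/(k+1)$ through sampling error, and the second defeats large values through optimization error.

In this section $n_0\le n\le N$, where $n_0$ is a sufficiently large absolute constant. Write $x=(z,y)\in\mathbb R^d\times\mathbb R$ with $d=n-1$, and set

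$$\gamma=N^{-7},\qquad q(z)=\sqrt{1+\|z\|^2}-1.$$

The function $q$ and its gradient are 1-Lipschitz, its Hessian is positive definite, and $0\le q(z)\le\|z\|^2/2$.

Let $H(\rho)=\rho^2/4$ on $[0,1]$ and $H(\rho)=\rho/2-1/4$ for $\rho\ge1$. For a compact convex set $A$, the function $H_A=H(\operatorname{dist}(\cdot,A))$ is half the Moreau envelope of the distance to $A$. It is therefore convex, and it and its gradient are $\frac12$-Lipschitz. Let $\widetilde H_A$ be its convolution with a fixed smooth probability density supported in $\gamma^2B^d$. Then $\widetilde H_A$ retains these properties, is nonnegative and $C^\infty$, and satisfies $|\widetilde H_A-H_A|\le\gamma^2/2$.

*Example 1.* Let $\omega=(\xi+\zeta/d)/2$, where $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $\zeta$ is independent and uniform on $[-1,1]^d$. Thus $\mathbb E\omega=0$ and $\|\omega\|_1\le1$. With $W$ from Lemma 3, define

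$$z_w=\frac{w}{2\sqrt d},\qquad \ell_w(\omega)=\kappa\sqrt{\frac{1-\langle w,\omega\rangle}2}\in[0,\kappa],$$

$$P=\operatorname{conv}\{z_w:w\in W\},\qquad P_\omega=\operatorname{conv}\{(1-\ell_w(\omega))z_w:w\in W\}.$$

For a parameter $0<\sigma\le\gamma^2$, let

$$\begin{aligned}
f_1(x,\omega)&=\widetilde H_P(z)+\gamma^2q(z)-\gamma\langle\omega,z\rangle+\sigma y/2,\\
f_2(x,\omega)&=\widetilde H_{P_\omega}(z)-y/2,\\
f_i(x,\omega)&=-1\qquad(i\ge3).
\end{aligned}\tag{5}$$

The convexity, smoothness, and Lipschitz requirements are clear. On $B^n$, both $H_P(z)$ and $H_{P_\omega}(z)$ are at most $(\|z\|+1/2)/3$, which gives $|f_i|\le1$.

The function $\widehat\Phi=\widehat g_1+\sigma\widehat g_2$ depends only on $z$. It is strictly convex and coercive, so it has a unique minimizer $\widehat z$. For $\delta\in\mathbb R$, let $x(\delta)$ be the unique point with $z=\widehat z$ and $\widehat g_1-\widehat g_2=\delta$.

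**Lemma 5.** *Example 1 is regular, and the following statements hold.*

(i) *For every sample, $x(0)$ is the unique minimizer of $\widehat F$ on $\mathbb R^n$, and $x(\delta)$ is interior to $B^n$ for $|\delta|\le1/4$.*

(ii) *With probability at least $9/10$, simultaneously for all $\delta\ge0$,*
$$\operatorname{err}(x(\delta))\ge c_1\sqrt{n/N}-\delta,\qquad c_1=2^{-20}.\tag{6}$$

*Proof.* (i) Let $s$ be the sample mean of $\omega$, let $\widehat w$ maximize $\langle w,s\rangle$ over $W$, and put $M=\langle\widehat w,s\rangle$. Let $z'$ be the projection of $\widehat z$ onto $P$, and put $\rho=\|\widehat z-z'\|$. Since $\|s\|\le1$,

$$\widehat\Phi(\widehat z)\ge H(\rho)-\gamma^2/2-\gamma\langle s,z'\rangle-\gamma\rho,\qquad
\widehat\Phi(z_{\widehat w})\le2\gamma^2-\gamma\langle s,z_{\widehat w}\rangle.$$

Using $\widehat\Phi(\widehat z)\le\widehat\Phi(z_{\widehat w})$ and the tangent inequality $H(\rho)\ge2\gamma\rho-4\gamma^2$, we obtain

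$$\rho+\langle s,z_{\widehat w}-z'\rangle\le7\gamma.\tag{7}$$

Both terms on the left are nonnegative, so $\|\widehat z\|\le1/2+7\gamma$. Every point of $P$ is within $\kappa/2$ of $P_\omega$. Hence $|(\widehat g_1-\widehat g_2)(\widehat z,0)|\le\kappa/4+O(\gamma)\le0.01$. For $|\delta|\le1/4$, the last coordinate of $x(\delta)$ thus has absolute value at most $0.52$, and $\|x(\delta)\|<1$.

We have $\widehat F(z,y)\ge\widehat\Phi(z)/(1+\sigma)$, and equality requires $\widehat g_1=\widehat g_2$. Equality holds at $x(0)$ because $\widehat\Phi(\widehat z)\ge-\gamma>-1$. This proves (i).

The same argument applies with expectations in place of sample averages and with $s=0$. It gives a unique interior minimizer $x^*$ of $F$, with active set $\{1,2\}$ and $0\le v^*\le2\gamma^2$. Conditions (A1)–(A5) hold with $u^*=(1,\sigma,0,\dots,0)/(1+\sigma)$. Condition (A6) holds because $\partial_yg_1\ne\partial_yg_2$. The function $g_1+\sigma g_2$ is independent of $y$ and has positive definite Hessian in $z$. A nonzero vector orthogonal to $\nabla g_2(x^*)$ has a nonzero $z$-part, so (A7) holds as well.

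(ii) We first locate $\widehat z$ by the isolation argument of [14, 15]. Let $\Delta$ be the difference between the largest and second largest of the numbers $\langle w,s\rangle$, counted with multiplicity. If $\Delta\le N^{-4}$, there is a coordinate $j$ for which the maxima over $\{w_j=1\}$ and $\{w_j=-1\}$ differ by at most $N^{-4}$.

Given the other coordinates of $s$, this confines $s_j$ to an interval of length $N^{-4}$. Conditionally on all variables except $\zeta^1_j$, the density of $s_j$ is at most $dN$. Therefore

$$\mathbb P(\Delta\le N^{-4})\le d^2N^{-3}\le1/N.$$

Write $z'=\sum_w\alpha_wz_w$ as a convex combination. Then $\|z'-z_{\widehat w}\|\le1-\alpha_{\widehat w}$ and $\langle s,z_{\widehat w}-z'\rangle\ge(1-\alpha_{\widehat w})\Delta/(2\sqrt d)$. If $\Delta>N^{-4}$, formula (7) gives

$$\|\widehat z-z_{\widehat w}\|\le7\gamma(1+2\sqrt d\,N^4)\le1/N.\tag{8}$$

Next we evaluate the sampling error of $f_2$. By Lemma 3, $P_\omega$ lies in the half-space $\langle2z_w,\cdot\rangle\le(1-\ell_w(\omega))/2$. It also contains $(1-\ell_w(\omega))z_w$. Thus $\operatorname{dist}(z_w,P_\omega)=\ell_w(\omega)/2$, and

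$$H_{P_\omega}(z_w)=2^{-15}(1-\langle w,\omega\rangle).$$

The function $g_2-\widehat g_2$ is 1-Lipschitz and independent of $y$. Under (8), it follows that

$$(g_2-\widehat g_2)(x(\delta))\ge2^{-15}M-\gamma^2-1/N.$$

For $\delta\ge0$ we also have $\widehat g_2(x(\delta))=(\widehat\Phi(\widehat z)-\delta)/(1+\sigma)\ge-\gamma-\delta$. Since $v^*\le2\gamma^2$,

$$\operatorname{err}(x(\delta))\ge2^{-15}M-3/N-\delta.\tag{9}$$

Finally, Jensen's inequality in the variables $\zeta^j$ and Lemma 3 with $p=1$ give $\mathbb EM\ge\frac18\sqrt{d/N}$. Lemma 2(v) gives $\operatorname{Var}M\le2/N$. Hence $M\ge\frac1{16}\sqrt{d/N}$ except with probability $512/d$. For $n_0$ large, (9) implies (6) with the stated probability. □

The iterates on Example 1 can be described explicitly. Put

$$\delta_k=t\ln\frac{u_2^{(k)}}{\sigma u_1^{(k)}}.$$

**Lemma 6.** *On Example 1, the following statements hold for every sample.*

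(i) *If Step 2 is over $\mathbb R^n$, then $x^{(0)}=x(\delta_0)$ and $x^{(k)}=x(0)$ for all $k\ge1$. The same holds over $B^n$ if $|\delta_0|\le1/4$.*

(ii) *If Step 2 is over $B^n$ and $\delta_0\ge0$, then $x^{(k)}=x(0)$ for all $k\ge4\delta_0$.*

*Proof.* (i) Use $z$ and $\delta=\widehat g_1-\widehat g_2$ as coordinates, and put $T=t(1+\sigma)$. Step 2 minimizes

$$e^{\widehat\Phi(z)/T}\big(u_1^{(k)}e^{\sigma\delta/T}+u_2^{(k)}e^{-\delta/T}\big).$$

The unique minimizer on $\mathbb R^n$ is $x(\delta_k)$. Step 3 gives

$$\delta_{k+1}=\delta_k-(\widehat g_1-\widehat g_2)(x^{(k)}).\tag{10}$$

Together with Lemma 5(i), this proves (i).

(ii) If $0\le\delta_k\le1/4$, then $\delta_{k+1}=0$ as above. Suppose $\delta_k>1/4$. By first-order optimality and convexity, $x^{(k)}$ minimizes $\widehat g_1-\theta(\widehat g_1-\widehat g_2)$ on $B^n$, where $\theta=u_2^{(k+1)}/(u_1^{(k+1)}+u_2^{(k+1)})$. The point $x(1/4)$ minimizes the same expression with $\theta^*=\sigma/(1+\sigma)$.

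Adding the two optimality inequalities and using (10), we obtain

$$(\theta-\theta^*)(\delta_k-\delta_{k+1}-1/4)\ge0.$$

Since $\theta-\theta^*$ has the sign of $\delta_{k+1}$, this means $0\le\delta_{k+1}\le\delta_k-1/4$. Hence $\delta_k=0$ for $k\ge4\delta_0$, which proves (ii). □

*Example 2.* For $0<a\le1/4$, take the deterministic functions

$$f_1=a(q(z)+2y),\qquad f_2=a(q(z)-y),\qquad f_i=-1\quad(i\ge3).\tag{11}$$

This problem is regular, with $x^*=0$, $v^*=0$, and $u^*=(1/3,2/3,0,\dots,0)$.

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that the following statements hold for $m\ge2$ and $n_0\le n\le N$.*

(i) *There is a regular problem whose SAA solution is unique and has error at least $c\sqrt{n/N}$ with probability at least $9/10$. If Step 2 is over $\mathbb R^n$, every iterate with $k\ge1$ equals this solution, for all $t>0$ and all positive $u^{(0)}$.*

(ii) *For every $t>0$, $k\ge0$, and positive $u^{(0)}\in\Gamma_m$ fixed before sampling, and for either version of Step 2, there is a regular problem on which, with probability at least $9/10$,*

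$$\operatorname{err}(x^{(k)})\ge
\begin{cases}
c\sqrt{n/N}\,/\ln N,&k=0,\\[2pt]
c\min\{\sqrt{n/N},\,1/\ln N\},&k\ge1.
\end{cases}\tag{12}$$

*Proof.* (i) This follows from Lemmas 5 and 6.

(ii) Relabel the functions so that $u_2^{(0)}\le u_1^{(0)}$. First consider Example 2 with

$$a=\min\Big\{\frac14,\frac{t}{5(k+1)}\Big\}.$$

At iteration $j$, the unconstrained minimizer has $z=0$ and $y=\frac t{3a}\ln\big(u_2^{(j)}/(2u_1^{(j)})\big)$. On $B^n$, this $y$ is projected onto $[-1,1]$. If $j\le k$ and $\ln(u_2^{(j)}/u_1^{(j)})\le3aj/t$, the unconstrained value is at most

$$j-\tfrac53(k+1)\ln2\le-1.$$

On $B^n$ the iterate then has $y=-1$, and the logarithm increases by $3a/t$. Induction gives $\operatorname{err}(x^{(k)})\ge a$. For $k=0$, this bound also holds over $\mathbb R^n$.

Now consider Example 1 with $\sigma=\min\{\gamma^2,u_2^{(0)}/u_1^{(0)}\}$, so that $0\le\delta_0\le14t\ln N$.

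(a) Let $k=0$. If $14t\ln N\le\frac{c_1}2\sqrt{n/N}$, Lemmas 5 and 6 give error at least $\frac{c_1}2\sqrt{n/N}$. Otherwise, Example 2 gives error at least $\frac{c_1}{140}\sqrt{n/N}/\ln N$.

(b) Let $k\ge1$. If Step 2 is over $\mathbb R^n$, or if $k\ge56t\ln N$, then $x^{(k)}=x(0)$ and (6) applies. Otherwise $t/(k+1)\ge1/(112\ln N)$, and Example 2 gives error at least $1/(560\ln N)$. □

*Remark 8.* The examples depend on $N$, and their constants in (A5) and (A7) may be very small. Theorem 7 is therefore consistent with almost sure convergence on a fixed problem. Part (ii) concerns a prescribed iteration number. When $14t\ln N\le\frac{c_1}2\sqrt{n/N}$, all iterates on Example 1 are inaccurate on the same event, so every stopping rule is covered. For larger $t$, we make no such claim about sample-dependent stopping.

## 4. An Algorithm with a Sample-Dependent Multiplier and Its Sample Size

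In Example 1, the function $\widehat g_2$ can be lowered substantially at almost no cost in $\widehat F$, and it is this function that is underestimated. We show that such freedom controls the underestimation in general, and we assign each function a margin proportional to it.

For $a>0$, define

$$\widehat S=\{x\in X:\widehat F(x)\le\widehat v+2a\},\qquad
R_i=\widehat v+2a-\min_{\widehat S}\widehat g_i,\qquad
\mu_i=\frac{4\lambda R_i}{a}.\tag{13}$$

*Algorithm 9.*

*Step 1.* Set $r=\min\{m,n+1\}$, $a=4(\eta+r\lambda)$, and $t=a/\ln m$.

*Step 2.* Compute $\widehat v$ and the margins (13) by solving $m+1$ convex programs.

*Step 3.* Define $u\in\Gamma_m$ by $u_i\propto e^{\mu_i/t}$. Return a minimizer $\bar x$ of $\widehat G(\cdot,u,t)$ on $X$.

The analysis rests on an error bound that holds at all points simultaneously.

**Theorem 10.** *Suppose that (B) holds, and fix $a\ge4\eta$ before sampling. With probability at least $1-\beta$, we have $\widehat v\le v^*+\eta$, and every $x\in X$ and $i\in I$ with $g_i(x)=F(x)$ satisfy*

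$$\operatorname{err}(x)\le\max\big\{a,\ 2(\widehat g_i(x)+\mu_i-\widehat v)+8\eta+16\lambda\big\}.\tag{14}$$

*Proof.* Let $x_0$ solve (1). By the minimax theorem, there is a convex combination $f_0$ of the $f_i$ whose expectation is minimized on $X$ at $x_0$, with value $v^*$. For $i\in I$, let $x_i$ minimize $g_i$ on

$$S=\{x\in X:F(x)\le v^*+a\}.$$

Choose $\nu_i(\omega)\in\partial f_i(x_i,\omega)$ by Lemma 2(i), using $X$ for $i=0$ and $S$ for $i\ge1$.

(a) By Lemma 2(ii), the sample means of all $f_j(x_i,\omega)$ and $\nu_i(\omega)$, for $0\le i\le m$ and $j\in I$, are within $\eta$ of their expectations, except with probability $(m+1)^2e^{-2L}\le\beta/4$. Work on this event. Evaluating $\widehat F$ at $x_0$, and linearizing $f_0$ there as in [16], gives

$$v^*-3\eta\le\widehat v\le v^*+\eta.\tag{15}$$

In particular, $\widehat F(x_i)\le v^*+a+\eta\le\widehat v+2a$, so $x_i\in\widehat S$. Consequently,

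$$\rho_i:=v^*+a-g_i(x_i)\le\widehat v+a+4\eta-\widehat g_i(x_i)\le R_i.\tag{16}$$

(b) For $i\in I$, the remainder

$$f_i(x,\omega)-f_i(x_i,\omega)-\langle\nu_i(\omega),x-x_i\rangle$$

is 2-Lipschitz and takes values in $[0,4]$ on $X$. Let $D_i$ and $\widehat D_i$ be its expectation and sample mean. Take a $1/N$-net of $X$ with at most $(3N)^n$ points. By Lemma 2(iii), $D_i-\widehat D_i\le\sqrt{8\lambda D_i}$ on the net for all $i$, except with probability $m(3N)^ne^{-N\lambda}=\beta/4$.

Since $\lambda\ge1/N$, the Lipschitz property extends this to $D_i-\widehat D_i\le\sqrt{8\lambda D_i}+8\lambda$ on $X$. The affine part has sampling error at most $3\eta$. Therefore

$$g_i(x)-\widehat g_i(x)\le3\eta+8\lambda+\sqrt{8\lambda D_i(x)}\qquad(x\in X).\tag{17}$$

(c) Suppose $b=\operatorname{err}(x)\ge a$. By convexity, $x_0+(a/b)(x-x_0)\in S$. The choice of $\nu_i$ and the subgradient inequality imply

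$$-\langle\mathbb E\nu_i,x-x_i\rangle\le\Big(\frac ba-1\Big)\langle\mathbb E\nu_i,x_0-x_i\rangle\le\Big(\frac ba-1\Big)(\rho_i-a).$$

Also $g_i(x)-g_i(x_i)\le b+\rho_i-a$. Adding these inequalities and using (16), we find

$$D_i(x)\le b\rho_i/a\le bR_i/a.$$

The square root in (17) is thus at most $b/2+\mu_i$. If $g_i(x)=F(x)$, then

$$b/2\le\widehat g_i(x)+\mu_i-v^*+3\eta+8\lambda.$$

Together with (15), this proves (14). □

**Theorem 11.** *Suppose that (B) holds, and let $\bar x$ be the output of Algorithm 9. With probability at least $1-\beta$, for every $\tau\ge0$, every $x\in X$ with $\widehat g_i(x)\le\widehat g_i(\bar x)+\tau$ for all $i$ satisfies*

$$\operatorname{err}(x)\le40\big(\eta+\min\{m,n+1\}\lambda\big)+2\tau.\tag{18}$$

*Proof.* Consider the convex sets

$$C_i=\{x\in\widehat S:\widehat g_i(x)\le\widehat v+2a-R_i/r\}.$$

Let $J\subset I$ be nonempty with $|J|\le r$. For each $j\in J$, choose a minimizer of $\widehat g_j$ on $\widehat S$. At the average of these points, $\widehat g_i\le\widehat v+2a-R_i/|J|$ for every $i\in J$. Thus any $r$ of the sets $C_i$ intersect.

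Either $r=m$, or $r=n+1$ and Helly's theorem applies. In both cases all the $C_i$ intersect. Since $\mu_i\le R_i/r$,

$$\min_{x\in X}\max_i(\widehat g_i(x)+\mu_i)\le\widehat v+2a.$$

Up to an additive constant, Step 3 minimizes $t\ln\sum_ie^{(\widehat g_i+\mu_i)/t}$. This function exceeds $\max_i(\widehat g_i+\mu_i)$ by an amount between $0$ and $t\ln m=a$. Hence $\widehat g_i(\bar x)+\mu_i\le\widehat v+3a$ for all $i$. Theorem 10 gives

$$\operatorname{err}(x)\le6a+2\tau+8\eta+16\lambda\le10a+2\tau,$$

which is (18). □

Theorem 10 also shows that the logarithm in Theorem 7 is needed. Moreover, a logarithmic barrier in place of (2) supplies suitable margins automatically.

**Theorem 12.** *Under (B), the following statements hold.*

(i) *If $u^{(0)}$ is uniform, then with probability at least $1-2\beta$, Algorithm 4 satisfies*
$$\operatorname{err}(x^{(0)})\le2t\ln m+8\eta+40\lambda e^{U/t}.\tag{19}$$
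*For fixed $m$, $\beta$, and $\alpha\in(0,1)$, and $(\ln N)^2\le n\le N^{1-\alpha}$, the choice $t=4U/(\alpha\ln N)$ makes this $O(\sqrt{n/N}/\ln N)$.*

(ii) *Let $t=12\lambda$, and let $(\bar x,\bar v)$ minimize $v-t\sum_i\ln(v-\widehat g_i(x))$ over $x\in X$ and $v>\widehat F(x)$. With probability at least $1-\beta$, $\operatorname{err}(\bar x)\le8\eta+40m\lambda$.*

*Proof.* We begin with two observations. First, suppose $\bar x$ minimizes $\Psi(\widehat g(x))$ on $X$, where $\Psi$ is nondecreasing in each argument and differentiable near $\widehat g(\bar x)$. Convexity of the $\widehat g_i$ gives

$$\Psi(\widehat g(\bar x))\le\Psi\big((1-s)\widehat g(\bar x)+s\widehat g(x)\big)$$

for $x\in X$ and small $s>0$. Hence $\bar x$ minimizes $\sum_i\bar u_i\widehat g_i$ on $X$, where $\bar u=\nabla\Psi(\widehat g(\bar x))$.

Second, suppose $\bar u\in\Gamma_m$ is positive and $\min_X\sum_j\bar u_j\widehat g_j\ge\widehat v-a$. For $x\in\widehat S$,

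$$\bar u_i(\widehat v+2a-\widehat g_i(x))\le\sum_j\bar u_j(\widehat v+2a-\widehat g_j(x))\le3a.$$

It follows that

$$\mu_i\le12\lambda/\bar u_i.\tag{20}$$

(i) Put $a=4\eta+t\ln m$, $\bar x=x^{(0)}$, and $\bar v=t\ln\sum_je^{\widehat g_j(\bar x)/t}$. Then $\widehat v\le\bar v\le\widehat v+t\ln m$ and $\bar u_j=e^{(\widehat g_j(\bar x)-\bar v)/t}$. Since

$$\sum_j\bar u_j\widehat g_j(\bar x)=\bar v+t\sum_j\bar u_j\ln\bar u_j\ge\widehat v-a,$$

formula (20) applies.

Work on the events of Lemma 2(iv) and Theorem 10, and choose $i$ with $g_i(\bar x)=F(\bar x)$. If $\bar v-\widehat g_i(\bar x)\ge U$, then $F(\bar x)\le\bar v\le v^*+\eta+t\ln m$. Otherwise $\mu_i\le12\lambda e^{U/t}$, and we apply (14). Both cases give (19).

For the stated $t$, the last term of (19) is $O(\sqrt{n/N}\,N^{-\alpha/4}\ln N)$. The other two terms are $O(\sqrt{n/N}/\ln N)$.

(ii) Put $a=4\eta+mt$. Here $\bar u_i=t/(\bar v-\widehat g_i(\bar x))$, and optimality in $v$ gives $\bar u\in\Gamma_m$. The minimum of $\sum_i\bar u_i\widehat g_i$ equals $\bar v-mt$ and lies in $[\widehat v-mt,\widehat v]$. By (20), $\mu_i\le\bar v-\widehat g_i(\bar x)$. Thus $\widehat g_i(\bar x)+\mu_i\le\widehat v+mt$, and (14) proves the claim. □

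Next we show that the dependence on $m$ and $n$ in Theorem 11 is unavoidable for a guarantee of this form.

*Definition 13.* A *target rule* chooses a point $\bar x\in X$ and accepts every $x\in X$ with $\widehat g_i(x)\le\widehat g_i(\bar x)+\varepsilon$ for all $i$. It is *$(K,\varepsilon)$-valid* at sample size $N$ if, on every problem satisfying (B) with the given $m$ and $n$, all accepted points have error at most $K\varepsilon$ with probability at least $3/4$.

For one function, the theorem of [6] gives such a guarantee with $K=40$ and $\bar x$ an SAA solution. The following lower bound allows $\bar x$ to be chosen in any way, even with knowledge of the distribution.

*Example 3.* Let $2\le r\le\min\{m,n/4\}$ be an integer, let $d=n-2r$, and let $0<p\le1/4$. Take $W$ from Lemma 3. Let $\omega=(\chi,\xi)$, where $\chi$ is Bernoulli with mean $p$. If $\chi=0$, then $\xi=0$; otherwise $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$. For $i\le r$, define

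$$f_i^0(z,y,\pi;\omega)=\frac1r-y_i+\max_{w\in W}\Big\{(\chi+\langle w,\xi\rangle)\Big(\frac{\langle w,z\rangle}{\sqrt d}+\pi_i-2+\kappa\Big)_+\Big\}.\tag{21}$$

Set $f_i^0=f_1^0$ for $i>r$, and take $X^0=B^d\times\Gamma_r\times\Gamma_r$.

Since $\chi+\langle w,\xi\rangle\in\{0,2\}$, these functions are convex and 3-Lipschitz. The rescaled problem $X=X^0/2$, $f_i(x,\omega)=f_i^0(2x,\omega)/8$ satisfies (B). Its optimal value is zero, attained when $z=0$ and $y$ is uniform.

**Theorem 14.** *Let $K\ge1$ and $\theta=2^{-16}/K$. If $Q=\min\{m,n,1/\varepsilon\}\ge4\theta^{-3}$, then no target rule is $(K,\varepsilon)$-valid at sample size*

$$N=\lceil\theta^4Qn/\varepsilon\rceil.\tag{22}$$

*Proof.* Use Example 3 with $r=\lfloor\theta^2Q\rfloor$ and $p=\theta^2r^2d/(4N)$. The hypotheses give

$$\theta r\ge2,\qquad r^2n\le N,\qquad \frac{\varepsilon}{4\theta^2}\le\frac{rn}N\le\frac{\varepsilon}{\theta^2}.\tag{23}$$

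In particular, $p\le1/4$ and $pN\ge d$. Let $\bar\chi$ and $s$ be the sample means of $\chi$ and $\xi$, and set

$$Y=\max_{w\in W}(p-\bar\chi-\langle w,s\rangle),$$

with maximizer $\widehat w$. By Lemma 3 and the symmetry of $s$, $\mathbb EY\ge\frac14\sqrt{pd/N}$.

Resampling one observation changes $Y$ by at most $2/N$, and changes it at all with probability at most $2p$. Thus $\operatorname{Var}Y\le4p/N$. With probability at least $1-256/d\ge9/10$,

$$Y\ge\frac18\sqrt{\frac{pd}N}\ge\frac{\theta rn}{32N}.\tag{24}$$

Work on this event and in the unscaled variables. Let $\bar x=(z,y,\pi)$ be any target, and let $i$ minimize $y_i$, so that $y_i\le1/r$.

(a) If $y_i\le1/(2r)$, the target itself has error at least $1/(2r)\ge rn/(2N)$.

(b) Otherwise, put

$$h=\kappa(p-Y)=\kappa(\bar\chi+\langle\widehat w,s\rangle)\in[0,\kappa p].$$

Obtain $\widetilde y$ from $y$ by adding $h$ to coordinate $i$ and subtracting $h/(r-1)$ from every other coordinate. Then $\widetilde y\in\Gamma_r$. Let $\widetilde x=(\widehat w/\sqrt d,\widetilde y,\widetilde\pi)$, where $\widetilde\pi$ is the $i$th vertex of $\Gamma_r$.

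At $\widetilde x$, the maximum in (21) vanishes for indices $j\le r$ other than $i$. For index $i$, it equals $\kappa(\chi+\langle\widehat w,\xi\rangle)$, which has sample mean $h$ and expectation $\kappa p$. At $\bar x$, all these maxima are nonnegative.

Passing from $\bar x$ to $\widetilde x$ therefore does not increase the $i$th sample value. It increases each other sample value by at most

$$\frac{\kappa p}{r-1}\le\frac{\theta^2rn}N\le\varepsilon.$$

So $\widetilde x$ is accepted, and this remains true after rescaling. Its unscaled error is at least $1/r-y_i-h+\kappa p\ge\kappa Y$.

After division by eight, (23) and (24) show that in both cases some accepted point has error at least

$$2^{-13}\theta rn/N\ge2^{-15}\varepsilon/\theta=2K\varepsilon.$$

This happens with probability at least $9/10$, so the rule is not valid. □

*Remark 15.* Fix $K\ge12$ and $\beta=1/4$. By Theorem 11, Algorithm 9 gives a valid target rule once $4(\eta+\min\{m,n+1\}\lambda)\le\varepsilon$. By Lemma 2(iv), an SAA solution gives one once $U\le\varepsilon$. Combine these facts with Theorem 14 and the classical lower bound $\Omega(1/\varepsilon^2)$ for all methods [17]. For $Q$ large in terms of $K$, the sample size beyond which a valid target rule always exists is

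$$\min\Big\{m,n,\frac1\varepsilon\Big\}\frac n\varepsilon+\frac1{\varepsilon^2},\tag{25}$$

up to constants depending on $K$ and factors logarithmic in $m$, $n$, and $1/\varepsilon$.

## 5. Conclusions

For bounded convex Lipschitz problems, the nonlinear Lagrange algorithm with parameters and iteration number fixed in advance improves on the uniform convergence rate by at most a logarithmic factor in the worst case. This already holds for two smooth functions under (A1)–(A7). A sample-dependent multiplier, or a logarithmic barrier, recovers the single-objective rate for fixed $m$. For target rules with $Q$ large, (25) gives the best possible sample size up to logarithms.

Theorem 14 uses the tolerance in the sample values. It remains open whether the exact minimizers in Algorithm 9 or Theorem 12(ii) have a smaller dependence on $m$. The statistical effect of the stopping test of [1] for large $t$ also remains to be determined.

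## References

[1] S. He, Y. Nie, and X. Wang, "A nonlinear Lagrange algorithm for stochastic minimax problems based on sample average approximation method," *Journal of Applied Mathematics*, 2014.

[2] L. W. Zhang and H. W. Tang, "A maximum entropy algorithm with parameters for solving minimax problem," *Archives of Control Sciences*, vol. 6, pp. 47–59, 1997.

[3] S. X. He and Y. Y. Nie, "A class of nonlinear Lagrangian algorithms for minimax problems," *Journal of Industrial and Management Optimization*, vol. 9, pp. 75–97, 2013.

[4] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, 2009.

[5] V. Feldman, "Generalization of ERM in stochastic convex optimization: the dimension strikes back," in *Advances in Neural Information Processing Systems*, 2016, arXiv:1608.04414.

[6] D. Carmon, R. Livni, and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," in *Proceedings of AISTATS*, 2024, arXiv:2311.05398.

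[7] T. Burla and R. Livni, "All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension," arXiv:2602.08350, 2026.

[8] W. Wang and S. Ahmed, "Sample average approximation of expected value constrained stochastic programs," *Operations Research Letters*, vol. 36, pp. 515–519, 2008.

[9] R. I. Oliveira and P. Thompson, "Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints," arXiv:1705.00822, 2017.

[10] S. Xue, Y. Sun, and M. Yurochkin, "Calibrated data-dependent constraints with exact satisfaction guarantees," arXiv:2301.06195, 2023.

[11] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM Journal on Optimization*, vol. 19, pp. 1574–1609, 2009.

[12] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *Journal of Inequalities in Pure and Applied Mathematics*, vol. 4, no. 1, 2003.

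[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, pp. 105–113, 1987.

[15] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, pp. 855–881, 2006.

[16] V. Guigues, A. Juditsky, and A. Nemirovski, "Non-asymptotic confidence bounds for the optimal value of a stochastic program," *Optimization Methods and Software*, vol. 32, pp. 1033–1058, 2017.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
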